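# A Short Proof of Asymptotic Optimality for Bayesian Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

Gupta (2019) proved that, in large samples, an explicit ellipsoid is essentially the smallest convex ambiguity set that guarantees posterior feasibility for all concave constraints. We give a shorter proof of the full theorem. Once the posterior is standardized, the ellipsoid is a ball. Feasibility then follows by separating a convex set from this ball, and minimality by separating a convex set from a point. The proof has no lemmas and needs no support functions, matrix perturbation bounds or control of the boundary of the parameter space. It also gives a finite-sample version of the theorem and brief proofs of Gupta's two general size comparisons.

*Key words:* distributionally robust optimization, ambiguity sets, Bernstein–von Mises theorem

## 1. Introduction

A decision $x$ must often satisfy a constraint $g(\theta^*,x)\le 0$ in which the parameter $\theta^*$ is known only through data. A limit on portfolio risk, for instance, depends on the distribution of returns. Distributionally robust optimization uses the data to build an ambiguity set $\mathcal P$ and imposes
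$$g(\theta,x)\le 0\qquad \forall\,\theta\in\mathcal P. \tag{1}$$
Shrinking $\mathcal P$ admits more decisions but weakens the protection. How small can $\mathcal P$ be if Eq. (1) must still imply feasibility with posterior probability $1-\epsilon$?

For constraints concave in $\theta$, the main theorem of Gupta (2019, Thm. 7) gives the asymptotic answer. It is the posterior covariance ellipsoid whose radius is the univariate normal quantile $z_{1-\epsilon}$, whatever the dimension. The original proof first expands the posterior value at risk uniformly over directions. It then converts the expansion into statements about sets by comparing support functions.

We argue with the sets directly. The key observation is that each of the theorem's three conclusions can be read off from one pair of inequalities for half-spaces in standardized coordinates.

The ingredients are known. Separating the violation region from the ambiguity set is the idea behind Thm. 1 of Bertsimas et al. (2018), on which Gupta also relies. Bertsimas et al. (2021) give related guarantees under sub-Gaussian noise. Measuring safety by the distance to the violation region in standardized coordinates goes back to Hasofer and Lind (1974) in structural reliability. We compare two normal distributions by the argument of Scheffé (1947).

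Minimality also has a counterpart in statistics, where the half-space depth regions of a normal distribution are known to be ellipsoids (see Nagy et al. 2019). We do not need the convergence theory for such regions (Dyckerhoff 2016, Brunel 2019). Lobo et al. (2023) study related asymptotic radii for Markov decision processes. We know of no earlier proof of the full theorem besides Gupta's, so it is our benchmark.

Our contributions are as follows:

1. We prove all three conclusions of the theorem from its own assumptions, allowing lower-dimensional parameter spaces and competing sets that are not closed. The complete proof is in Appendix A, and Sec. 4 compares it with the original.
2. We observe that the same proof applies for a finite sample.
3. We recover in a few lines each Gupta's near-optimal construction and his lower bound for credible regions.

### 1.1. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{aff}$ for affine hull, $\operatorname{ri}$ for relative interior and $\lambda_{\max}$ for the largest eigenvalue. The standard normal distribution function is $\Phi$, and $\varphi_M$ is the density of $\mathcal N(0,M)$. Throughout, $0<\epsilon<1/2$ and $z\equiv z_{1-\epsilon}=\Phi^{-1}(1-\epsilon)>0$.

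The total variation distance is $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, with the supremum over Borel sets. A random vector in either argument stands for its distribution. If $P,Q$ have densities $p,q$, the distance equals $\int(p-q)^+$.

## 2. Model Setup and Background

We use the model of Gupta (2019). The parameter space $\Theta\subseteq\mathbb R^d$ is convex, and ambiguity sets are subsets of $\Theta$. The data $\mathcal S$ consist of $N$ observations, not necessarily independent, with distribution $\mathbb P_{\mathcal S}$ under the true parameter $\theta^*$. Given $\mathcal S$, the parameter $\tilde\theta\in\Theta$ has posterior $\Pi$, with mean $\mu_N$ and covariance $\Sigma_N$. Define
$$\mathrm{VaR}(v)=\inf\{t:\Pi(v^T\tilde\theta\le t)\ge1-\epsilon\},\qquad \sigma_N(v)=\sqrt{v^T\Sigma_Nv}.$$
Let $\mathcal G$ be the class of functions $g(\theta,x)$ that are closed and concave in $\theta$ for each $x$.

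**Definition 1 (Posterior Feasibility).** Given $\mathcal S$, a set $\mathcal P\subseteq\Theta$ satisfies the *posterior guarantee* if, for every $g\in\mathcal G$ and every $x$, Eq. (1) implies $\Pi(g(\tilde\theta,x)\le0)\ge1-\epsilon$.

The affine dimension $r\ge1$ of $\Theta$ may be less than $d$, as it is for a probability simplex. Order the coordinates so that the first $r$ parametrize $\operatorname{aff}\Theta$, and let $J$ be the $r\times d$ matrix that extracts them. If $r=d$, then $J$ is the identity.

Let $V$ be the limiting covariance matrix, which Gupta denotes $\mathcal I(\theta^*)^{-1}$. Its block $W=JVJ^T$ is the inverse Fisher information of the first $r$ coordinates and is positive definite. The following Bernstein–von Mises hypothesis is Gupta's Assumption 3.

**Assumption 1.** *As $N\to\infty$, we have $(\mu_N,N\Sigma_N)\to_{\mathbb P_{\mathcal S}}(\theta^*,V)$ and*
$$R_N\equiv d_{TV}\big(\sqrt N(\tilde\theta-\mu_N),\ \mathcal N(0,V)\big)\to_{\mathbb P_{\mathcal S}}0,$$
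*where $\tilde\theta\sim\Pi$.*

Under this assumption (A1), $W_N\equiv NJ\Sigma_NJ^T$ converges to $W$, so it is invertible with probability tending to one. On that event, define
$$T(\theta)=W_N^{-1/2}\sqrt N\,J(\theta-\mu_N),\qquad \mathcal E(t)=\{\theta\in\Theta:\|T(\theta)\|\le t\}. \tag{2}$$
The map $T$ is affine and sends $\operatorname{aff}\Theta$ bijectively onto $\mathbb R^r$. The set $\mathcal E(t)$ is exactly $\mathcal P^*(\mathcal S,t/\sqrt N)$ from Gupta (2019, Eqs. (8)–(10)). Finally, put
$$Y=T(\tilde\theta),\qquad \Delta_N=d_{TV}\big(Y,\ \mathcal N(0,I_r)\big).$$
Under $\Pi$, the vector $Y$ has mean zero and identity covariance. We set $\Delta_N=1$ when $W_N$ is singular.

## 3. Asymptotics and Relative Size

### 3.1. The Asymptotically Optimal Set

**Theorem 1 (Gupta 2019, Thm. 7).** *Under A1,*
$$\sup_{\|v\|=1}\sqrt N\,\big|\mathrm{VaR}(v)-v^T\mu_N-z\,\sigma_N(v)\big|\to_{\mathbb P_{\mathcal S}}0. \tag{3}$$
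*Moreover, for each $0<\kappa<1$, the following hold together with $\mathbb P_{\mathcal S}$-probability tending to one:*

1. *$\mathcal E((1+\kappa)z)$ satisfies the posterior guarantee.*
2. *Every convex ambiguity set that satisfies the posterior guarantee contains $\mathcal E((1-\kappa)z)$.*

Intuitively, a hyperplane at distance $z$ from the origin cuts off mass about $\epsilon$ from the standardized posterior. A convex violation region that avoids a slightly larger ball lies beyond a more distant hyperplane, so its mass is below $\epsilon$. A convex ambiguity set that omits a point of a slightly smaller ball lies behind a nearer hyperplane. It therefore accepts a linear constraint that fails too often.

**Remark 1.** The original statement also assumes $\theta^*\in\operatorname{ri}\Theta$. That condition helps in verifying A1, but our proof uses neither it nor the convergence $\mu_N\to\theta^*$. Concavity enters only through convexity of $\{\theta:g(\theta,x)>0\}$, so Part 1 also covers measurable quasi-concave constraints.

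The proof uses the sample size to obtain Parts 1 and 2 only by making $\Delta_N$ small. It therefore gives the following as well.

**Corollary 1.** *Fix any $\mathcal S$ with $W_N$ invertible, and let $0\le a\le b$ satisfy*
$$\Phi(a)+\Delta_N<1-\epsilon<\Phi(b)-\Delta_N. \tag{4}$$
*Then $\mathcal E(b)$ satisfies the posterior guarantee, every convex ambiguity set that satisfies it contains $\mathcal E(a)$, and*
$$a\,\sigma_N(v)\le \mathrm{VaR}(v)-v^T\mu_N\le b\,\sigma_N(v)\qquad\forall v\in\mathbb R^d. \tag{5}$$

### 3.2. Near-Optimal Sets and Credible Regions

Gupta measures other sets against $\mathcal E(z)$. His first comparison, based on the moment bound of El Ghaoui et al. (2003), shows that a guarantee for every $N$ costs only a dimension-free factor.

**Theorem 2 (Gupta 2019, Thms. 3 and 8).** *Let $b=\sqrt{1/\epsilon-1}$. Whenever $W_N$ is invertible, $\mathcal E(b)$ satisfies the posterior guarantee and $\mathcal E(b)-\mu_N\subseteq (b/z)(\mathcal E(z)-\mu_N)$.*

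Requiring the set to contain $\tilde\theta$ with high probability costs a factor of order at least $\sqrt r$. Let $\chi^2_{r,1-\epsilon}$ be the $1-\epsilon$ quantile of a chi-square variable $\chi^2_r$ with $r$ degrees of freedom.

**Theorem 3 (Gupta 2019, Thm. 10).** *Assume A1, and suppose $\Pi(\tilde\theta\in\mathcal P(\mathcal S))\ge1-\epsilon$ for all $\mathcal S$. If $0<\alpha<\sqrt{\chi^2_{r,1-\epsilon}}/z$, then $\mathcal P(\mathcal S)-\mu_N\not\subseteq\alpha(\mathcal E(z)-\mu_N)$ with $\mathbb P_{\mathcal S}$-probability tending to one.*

## 4. Comparing the Two Proofs

Both proofs of Thm. 1 start from A1 and rest on hyperplane separation. The table lists the steps in between. Numbers in the middle column refer to Gupta (2019).

| Task | Original proof | Present proof |
|---|---|---|
| Use the normal approximation | Invert distribution functions at the random levels $1-\epsilon\pm R_N$, with a limit in a slack variable | Evaluate probabilities at two fixed thresholds |
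| Replace $V$ by $N\Sigma_N$ | Lemma EC.2 and Frobenius norm estimates | Triangle inequality and dominated convergence |
| Handle the boundary of $\Theta$ | Show that the ellipsoid lies in $\operatorname{ri}\Theta$, then compute its support function | Not needed |
| Part 1 | The value at risk expansion and the characterization in Thm. 1, itself proved by separation and a limit | Separate a set from a ball |
| Part 2 | The expansion, the converse in Thm. 1, and support function duality, Eq. (6) | Separate a set from a point |

The direct argument also avoids two points that need extra care in the original. First, comparing support functions gives inclusion only in the closure of a competing set. Second, the additive error in Eq. (3) must be absorbed by the margin $\kappa z\sigma_N(v)$, which vanishes in some directions when $r<d$. Neither issue arises here, because Parts 1 and 2 use neither support functions nor Eq. (3).

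## 5. Conclusion

The optimality of Gupta's ellipsoid follows from the approximate posterior masses of half-spaces in standardized coordinates. The same coordinates explain why credible regions are larger. The posterior guarantee constrains one projection $u^TY$ at a time, whereas a credible ellipsoid must bound $\|Y\|$.

## Appendix A: Proofs

We quote one result, the separating hyperplane theorem (Boyd and Vandenberghe 2004, Sec. 2.5.1): *if $\mathcal A,\mathcal B\subseteq\mathbb R^r$ are disjoint convex sets, then some unit vector $u$ satisfies $u^Tp\le u^Tq$ for all $p\in\mathcal A$ and $q\in\mathcal B$.* The sets need not be closed, and the claim is vacuous if either is empty.

***Proof of Thm. 1.*** Multiply both $Y$ and a standard normal vector by the invertible matrix $W_N^{1/2}$. This preserves their total variation distance, so the triangle inequality through $\mathcal N(0,W)$ gives
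$$\Delta_N=d_{TV}\big(\sqrt NJ(\tilde\theta-\mu_N),\ \mathcal N(0,W_N)\big)\le R_N+\int(\varphi_W-\varphi_{W_N})^+ .$$
As $M\to W$, the function $(\varphi_W-\varphi_M)^+$ tends to zero pointwise and is dominated by $\varphi_W$, so its integral tends to zero. By A1, therefore, $\Delta_N\to_{\mathbb P_{\mathcal S}}0$.

Let $a=(1-\kappa)z$ and $b=(1+\kappa)z$. Since $\Phi(a)<1-\epsilon<\Phi(b)$, Eq. (4) holds with probability tending to one. Fix a dataset for which it holds. Every unit projection of $\mathcal N(0,I_r)$ is standard normal, so
$$\Pi(u^TY\le a)<1-\epsilon\quad\text{and}\quad\Pi(u^TY\ge b)\le\epsilon\qquad\text{for all unit vectors }u. \tag{A.1}$$

*Part 1.* Let $g\in\mathcal G$, and suppose $g(\cdot,x)\le0$ on $\mathcal E(b)$. The set $\mathcal C=\{\theta\in\Theta:g(\theta,x)>0\}$ is convex, and $T(\mathcal C)$ misses the ball $\{y:\|y\|\le b\}$. Separate the ball from $T(\mathcal C)$ by a unit vector $u$. The ball contains $bu$, so $u^TT(\theta)\ge b$ on $\mathcal C$. Hence $\Pi(\tilde\theta\in\mathcal C)\le\Pi(u^TY\ge b)\le\epsilon$.

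*Part 2.* Suppose a convex set $\mathcal P\subseteq\Theta$ omits a point $\theta_0\in\mathcal E(a)$. As $T$ is injective on $\Theta$, we can separate $T(\mathcal P)$ from $T(\theta_0)$ by a unit vector $u$:
$$u^TT(\theta)\le u^TT(\theta_0)\le a\qquad\forall\theta\in\mathcal P.$$
The function $g(\theta,x)=u^TT(\theta)-a$ is affine, so it belongs to $\mathcal G$, and it satisfies Eq. (1). Yet $\Pi(g(\tilde\theta,x)\le0)=\Pi(u^TY\le a)<1-\epsilon$. Hence $\mathcal P$ fails the posterior guarantee.

*Eq. (3).* Fix $v\in\mathbb R^d$. The map $\theta-\mu_N\mapsto T(\theta)$ is a linear bijection from $\operatorname{aff}\Theta-\mu_N$ onto $\mathbb R^r$, so $v^T(\tilde\theta-\mu_N)=w^TY$ for some $w\in\mathbb R^r$. Taking variances gives $\|w\|=\sigma_N(v)$. If $w\ne0$, Eq. (A.1) with $u=w/\|w\|$ places the $1-\epsilon$ quantile of $w^TY$ between $a\|w\|$ and $b\|w\|$. This is Eq. (5). If $w=0$, all three terms in Eq. (5) vanish.

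With probability tending to one, the supremum in Eq. (3) is therefore at most $\kappa z\sqrt{\lambda_{\max}(N\Sigma_N)}$. This bound converges in probability to $\kappa z\sqrt{\lambda_{\max}(V)}$, and $\kappa$ can be taken arbitrarily small. □

***Proof of Corollary 1.*** The derivations of Eq. (A.1), Part 1, Part 2 and Eq. (5) used only Eq. (4) and $0\le a\le b$. □

***Proof of Thm. 2.*** For a unit vector $u$, the variable $u^TY$ has mean zero and variance one. Markov's inequality yields Cantelli's bound
$$\Pi(u^TY\ge b)\le\frac{\mathbb E_\Pi[(b\,u^TY+1)^2]}{(b^2+1)^2}=\frac1{b^2+1}=\epsilon.$$
Part 1 above used nothing else about the posterior, so $\mathcal E(b)$ satisfies the guarantee.

The same bound for a standard normal variable shows $z\le b$. The convex set $\Theta$ contains the mean $\mu_N$. Thus, for $\theta\in\mathcal E(b)$, the point $\theta'=\mu_N+(z/b)(\theta-\mu_N)$ lies in $\Theta$ and has $\|T(\theta')\|\le z$. This proves the inclusion. □

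***Proof of Thm. 3.*** If $\mathcal P(\mathcal S)-\mu_N\subseteq\alpha(\mathcal E(z)-\mu_N)$, then $\|T(\theta)\|\le\alpha z$ on $\mathcal P(\mathcal S)$. Consequently,
$$1-\epsilon\le\Pi(\|Y\|\le\alpha z)\le\mathbb P(\chi^2_r\le\alpha^2z^2)+\Delta_N.$$
By the choice of $\alpha$, the chi-square probability is a constant strictly below $1-\epsilon$. Since $\Delta_N\to_{\mathbb P_{\mathcal S}}0$, the inclusion has probability tending to zero. □
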